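# Optimally Insulated Convex Bodies in a Thin Cylinder: A Sharp Lower Bound and a Conical Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the eigenvalue of optimal insulation among convex bodies of given volume inside a thin circular cylinder. The limit problem for vanishing radius is solved explicitly for every mass of insulating material. Above a critical mass the optimal shape is a cylinder. Below it the optimal shape is a pencil, that is, a short cylinder joined to a long cone. For each mass below the critical one and all sufficiently small radii, no optimal domain of the three-dimensional problem is of class $C^1$. In the rotationally symmetric class, every optimal domain is then exactly a cone along more than 95% of its length, with the vertex in the interior of the hold-all domain.

*Keywords:* shape optimization, optimal insulation, convexity, thin domains, singularities of optimal shapes

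*2020 MSC:* 49Q10, 35P15, 49N60

## 1. Introduction

A convexity constraint provides compactness in shape optimization, but it says little about what the optimal domains look like. For some classes of functionals they are of class $C^1$ or $C^{1,1}$, see [4] and [13]. Planar functionals with a concavity property lead to polygons, see [12], and a numerical example with kinks is given in [3].

We study this question for the slowest decay rate of the temperature in a body $\Omega\subset\mathbb R^3$ that can be coated with insulating material of mass $m>0$,

$$\lambda_m(\Omega)=\min\Big\{\int_\Omega|\nabla u|^2\,dx+\frac1m\Big(\int_{\partial\Omega}|u|\,d\mathcal H^2\Big)^2:\ \int_\Omega u^2\,dx=1\Big\}.$$

The optimal film is proportional to the trace of $|u|$. By [5], the film on a ball loses its symmetry below a mass $m_0$, and the ball is then not a stationary shape. By [10], small masses leave part of the boundary of any convex body uncovered.

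Keller, Bartels and Wachsmuth [11] proved that an optimal domain exists among convex, rotationally symmetric bodies of given volume in a bounded hold-all domain. Their experiments continue those of [1] and were extended in [2]. They suggest that the optimal shape becomes asymmetric at a second critical mass $m_1>m_0$, that shape optimization gains most near $m_0$, and that optimal domains may be non-smooth. These observations are numerical.

We treat the case in which the hold-all domain is a cylinder of small radius $\varepsilon$ and the volume is $\pi\varepsilon^2$. For every fixed $m$ we compute the limit of the optimal value as $\varepsilon\to0$. It is the same with and without the restriction to rotational symmetry. The limit shape jumps from a cylinder to a pencil at an explicit mass $m_1\approx1.832$.

For $m<m_1$ and small positive $\varepsilon$ we prove that every optimal domain has a singular boundary point. In the rotationally symmetric class this point is the vertex of an exact cone and does not touch the boundary of the hold-all domain. Thus the existence result of [11] cannot, in general, be improved to the existence of a $C^1$ domain. The lateral constraint is essential in our argument, and we do not determine the optimal shapes in a wide hold-all domain.

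Section 2 states the problems and their one-dimensional limit. Section 3 solves the limit problem by means of a sharp inequality for concave weights. We prove convergence in Section 4 and non-smoothness in Section 5. Section 6 relates the results to the experiments of [11].

## 2. Thin Domains and Dimensional Reduction

We write $x=(x',z)\in\mathbb R^2\times\mathbb R$ and set $\widehat Q_\varepsilon=\{|x'|<\varepsilon,\ -1<z<4\}$. For a body of revolution about the $z$-axis, $\lambda_m^{\rm sym}$ is the minimum above taken over rotationally symmetric functions. The problem of [11] in this hold-all domain reads

$$\begin{aligned}\text{Minimize }&\ \lambda_m^{\rm sym}(\Omega)\\ \text{w.r.t. }&\ \Omega\subset\widehat Q_\varepsilon\text{ open, convex and rotationally symmetric}\\ \text{s.t. }&\ |\Omega|=\pi\varepsilon^2.\end{aligned}\tag{$\mathbf P^{\rm sym}_{m,\varepsilon}$}$$

By $(\mathbf P_{m,\varepsilon})$ we denote the minimization of $\lambda_m$ among all open convex subsets of $\widehat Q_\varepsilon$ with this volume. Both problems have solutions, see [11, Proposition 1] and [2, Proposition 2.2]. Eigenfunctions are taken non-negative. We will use the scaling law

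$$\lambda_{ms^3}(s\Omega)=s^{-2}\lambda_m(\Omega),\tag{1}$$

which also holds for $\lambda^{\rm sym}_m$.

Let $K=\{(y,z):(\varepsilon y,z)\in\Omega\}$ and $U(y,z)=u(\varepsilon y,z)$. With the outer normal $\nu=(\nu_y,\nu_z)$ of $K$, the Rayleigh quotient of $u$ equals

$$\frac{\int_K\big(U_z^2+\varepsilon^{-2}|\nabla_yU|^2\big)+B^2/m}{\int_KU^2},\qquad B=\int_{\partial K}|U|\sqrt{|\nu_y|^2+\varepsilon^2\nu_z^2}.\tag{2}$$

As usual for thin domains, cf. [9] and [14], the limit is a weighted problem on an interval. A *profile* is a concave function $\rho:(0,l)\to(0,1]$ with $l<\infty$, and its *volume* is $\int\rho^2$. Let $H_\rho$ be the space of all $u\in H^1_{\rm loc}(0,l)$ with $\int\rho^2(u^2+u'^2)<\infty$. The reduced problem is

$$\begin{aligned}\text{Minimize }&\ \int\rho^2u'^2+\frac{4\pi}m\Big(\int\rho|u|\Big)^2\\ \text{w.r.t. }&\ \text{profiles }\rho\text{ and }u\in H_\rho\\ \text{s.t. }&\ \int\rho^2=1\ \text{ and }\int\rho^2u^2=1.\end{aligned}\tag{$\mathbf P_{m,0}$}$$

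Put $D_\rho(u)=\int\rho^2(u^2-u'^2)$. Stretching the interval by a factor $s$ shows that the optimal value is at least $s^2$ if and only if $(\int\rho|u|)^2\ge\frac{ms^3}{4\pi}D_\rho(u)$ for all profiles of volume $s$ and all $u\in H_\rho$. We now determine the best constant in this inequality.

## 3. Solution of the Reduced Problem

For $u\ge0$ we set $v=\rho u$ and $\Psi=-\rho^2u'$. The optimality system will be

$$\Psi\in C([0,l]),\qquad\Psi(0)=\Psi(l)=0,\qquad\Psi'=\rho(v-1)\ \text{ in }\{u>0\}.\tag{3}$$

### 3.1 Pencils

For $t\ge0$ let

$$G(t)=\int_t^\infty\frac{4\,d\xi}{(1+\xi^2)^2}=\pi-2\arctan t-\frac{2t}{1+t^2}.$$

For $0<t\le\frac12$ we define

$$b=\arctan\frac t{1-t^2},\qquad\beta=\frac{3t^2}{(1+t^2)^2},\qquad c=\sqrt{1-\beta},$$

$$S(t)=b+\frac2{3t},\qquad T(t)=b+\frac t{1+t^2}+G(t).$$

Then $b<\pi/4$, $\beta<1/2$, $c\sin b=t/(1+t^2)$ and $1+c\cos b=2/(1+t^2)$. The *pencil* is the profile

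$$\rho_t(z)=\min\Big\{1,\ 1-\frac t2(z-b)\Big\},\qquad0<z<b+\frac2t,$$

of volume $S(t)$. With $z_e=b+\pi-2\arctan t$ we define $u_t$ by

$$\rho_tu_t=\begin{cases}1+c\cos z,&z\le b,\\1-\cos(z_e-z),&b\le z\le z_e,\\0,&z\ge z_e.\end{cases}$$

This pair solves (3). Multiplying the equation by $u_t$ gives

$$D_{\rho_t}(u_t)=\int\rho_tu_t=T(t).\tag{4}$$

Differentiation yields $c^2b'=1/(1+t^2)$. Hence $S'<2-\frac2{3t^2}<0$ and $T'=\beta S'$. Since $\beta$ increases with $t$, the curve $(S,T)$ is the graph of an increasing, strictly concave function with slope $\beta$ and limit $\pi$ at infinity.

The difference $T-S$ increases from $-\infty$ to a positive value at $t=\frac12$. It therefore has a unique zero $t_1$, characterized by

$$\pi-2\arctan t_1-\frac{t_1}{1+t_1^2}=\frac2{3t_1}.$$

Numerically $t_1\approx0.288$ and $s_1:=S(t_1)\approx2.619$. We set

$$\mu(s)=s\quad(0<s\le s_1),\qquad\mu(S(t))=T(t)\quad(0<t\le t_1).$$

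The function $\mu$ is concave and strictly increasing, and $\mu(s)\le\min\{s,\pi\}$. The quotient $\mu(s)/s$ is non-increasing, and it is strictly decreasing for $s\ge s_1$. Moreover,

$$T(t)+\beta(t)\big(s-S(t)\big)\ge\mu(s)\qquad\text{for }0<t\le\tfrac12,\ s>0,\tag{5}$$

with equality only if $s=S(t)\ge s_1$. For $s\ge s_1$ this is the tangent inequality. For $s<s_1$ it follows from the case $s=s_1$ and $\beta<1$.

### 3.2 Profiles with an Uninsulated End

The next proposition is the main step. We work with the logarithmic derivative of $u$, as in the Bossel–Daners method [7], and use a verification argument of the kind familiar from optimal control.

**Proposition 1.** *Let $\rho$ be a profile of volume $s$ and let $0\le u\in H_\rho$ solve (3). Assume that, for some $0<z_e<l$, we have $\Psi>0$ on $(0,z_e)$ and $u=0$ on $[z_e,l)$. Then $\int v\ge\mu(s)$. Equality holds only if $(\rho,u)=(\rho_t,u_t)$ with $t\le t_1$.*

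**Proof.** Replacing $(\rho,u)$ by $(\rho/\sup\rho,\ u\sup\rho)$ preserves the hypotheses and $v$. It strictly increases $\mu(s)$ unless $\sup\rho=1$. So we may assume $\sup\rho=1$. We suppose that $X:=\int v\le\mu(s)$ and show that the pair is a pencil with $X=\mu(s)$.

*Step 1: the Riccati equation.* On $(0,z_e)$ put $\theta=-u'/u>0$ and $k=-\rho'/\rho$. By (3), almost everywhere

$$\theta'=1+\theta^2+2k\theta-\frac1v,\qquad v'=-(\theta+k)v.\tag{6}$$

As $z\to z_e$ we have $v\sim(z_e-z)^2/2$ and $\theta\sim2/(z_e-z)$.

We also have $\theta(0+)=0$. This is clear if $\rho(0+)>0$. Otherwise $\rho$ increases near $0$ and is bounded below there by a multiple of $z$. Then $\Psi(z)\le\int_0^z\rho v\le C\rho(z)\sqrt z$, so $|u'|\le Cz^{-1/2}$ and $u$ is bounded. The same estimate now gives $\Psi(z)\le Cz\rho(z)^2$.

Let $\hat\rho(z)=\sup_{\xi\ge z}\rho(\xi)$. This is a non-increasing profile of volume $\hat s\ge s$, with $\hat\rho(0+)=1$ and $\hat k:=-\hat\rho'/\hat\rho=\max\{k,0\}$. Define

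$$L(z)=\frac3{\hat\rho(z)^2}\int_z^l\hat\rho^2,$$

the length of the cone that has the same base and volume as the remaining part of $\hat\rho$. Since $\hat\rho$ lies below its tangents, $\hat kL\le1$. Equality at $z$ means that $\hat\rho$ is affine on $(z,l)$ and vanishes at $l$. Further,

$$L(0)=3\hat s,\qquad L'=-3+2\hat kL\le-1.\tag{7}$$

For every $\omega>0$, the inequality $v\ge2\omega-\omega^2/v$ and (6) give

$$v\ge2\omega+\omega^2\big(\theta'-1-\theta^2-2\hat k\theta\big),\tag{8}$$

with equality only if $v=\omega$.

Let $z_2$ be the last point of $(0,z_e)$ at which $\theta L=1$, and put $t=2\theta(z_2)=2/L(z_2)$. On $(z_2,z_e)$ we then have

$$\theta>1/L\ge\max\{\hat k,\ t/2\}.\tag{9}$$

*Step 2: estimates behind $z_2$.* Let $\sigma=\theta+1/L$ and take $\omega=2/(1+\sigma^2)$. By (7), inequality (8) becomes

$$v\ge\omega^2\sigma'+2\omega^2\Big(\frac1L-\hat k\Big)\Big(\theta-\frac1L\Big).$$

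The function $\sigma$ runs from $t$ to $\infty$. By (9) we obtain

$$\int_{z_2}^{z_e}v\ge G(t),\tag{10}$$

with equality only if $\hat\rho$ is affine on $(z_2,l)$ and vanishes at $l$.

We also need lower bounds for $v(z_2)$. For a constant $\gamma$, the function $g=1/v-2\theta^2-\gamma$ satisfies, by (6),

$$g'-(5\theta+k)g=(5\gamma-4)\theta+\gamma k+6\theta^2(\theta-k),$$

and $g<0$ near $z_e$. Hence $g(z_2)<0$ whenever the right-hand side is non-negative on $(z_2,z_e)$. For $\gamma=\frac23$ the right-hand side equals $(\theta-k)(6\theta^2-\frac23)$. For $\gamma=\frac45$ it equals $\frac45k+6\theta^2(\theta-k)$. With (9) this gives

$$\theta(z_2)v(z_2)>\frac{3t}{3t^2+4}\qquad\text{if }t\ge\tfrac23,\tag{11}$$

$$v(z_2)>1\qquad\text{if }t\le\tfrac12\text{ and }k\ge0\text{ on }(z_2,z_e).\tag{12}$$

*Step 3: we have $t<\frac12$.* Let $r=\sup_{(0,z_2)}\rho\le1$, and note that $\rho(z_2)/r=\hat\rho(z_2)$. Integrating (3) and using $\Psi=\rho\theta v$, we find

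$$\int_0^{z_2}v\ge\frac1r\int_0^{z_2}\rho v=\frac1r\Big(\int_0^{z_2}\rho+\Psi(z_2)\Big)\ge\int_0^{z_2}\rho^2+(\hat\rho\,\theta v)(z_2).$$

Also $\int_{z_2}^l\rho^2\le\frac2{3t}\hat\rho(z_2)^2$. Together with (10) and $\hat\rho\le1$,

$$0\ge X-s\ge\frac{\hat\rho(z_2)^2}t\Big(tG(t)+t\,\theta(z_2)v(z_2)-\frac23\Big).$$

The bracket is positive for all $t\ge\frac12$, as the following cases show.

- The function $tG(t)$ is concave on $[0,1]$. Its values at $\frac12$, $\frac23$ and $1$ exceed $0.70$, $0.69$ and $0.57$. This settles $\frac12\le t\le\frac23$.
- For $\frac23\le t\le1$ the first term exceeds $0.57$, and the second exceeds $\frac14$ by (11).
- For $1\le t\le\sqrt3$ we use $G(t)\ge\int_t^\infty4\xi(1+\xi^2)^{-5/2}d\xi=\frac43(1+t^2)^{-3/2}$. The first term is then at least $\sqrt3/6>\frac14$, and the second exceeds $\frac37$.
- For $t\ge\sqrt3$ the second term exceeds $\frac9{13}$.

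Hence $t<\frac12$. From now on $b,\beta,c$ are those of Section 3.1 for this $t$.

*Step 4: estimates in front of $z_2$.* We first bound $\theta$ on $(0,z_2)$. If $k(z)>0$ at some $z<z_2$, then $k>0$ on $(z,l)$. By (6) and (12), $v>1$ and therefore $\theta'>0$ on $(z,z_2)$. Thus

$$\theta<t/2\quad\text{at all points of }(0,z_2)\text{ where }\hat k>0.\tag{13}$$

On the initial interval where $\hat k=0$, inequality (8) with $\omega=2/(1+\theta^2)$ gives $v\ge-(G\circ\theta)'$. If $\theta$ reached $1$ there before $z_2$, we would get $X\ge G(0)-G(1)+G(t)>\pi$. This is impossible, so $\theta<1$ on $(0,z_2)$.

For $0\le\theta\le1$ let $\omega(\theta)$ be the larger root of

$$2\omega-\omega^2(1+\theta^2)=\beta,$$

which exists because $\beta<\frac12$. With (7), inequality (8) becomes

$$v\ge\omega^2\theta'-\frac\beta3L'+2\hat k\Big(\frac\beta3L-\theta\omega^2\Big).\tag{14}$$

The range $0\le\theta\le t/2$ is parametrized increasingly by

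$$\omega=1+c\cos\zeta,\qquad\theta\omega=c\sin\zeta,\qquad0\le\zeta\le b,$$

and $\omega^2d\theta=(c\cos\zeta+c^2)\,d\zeta$. Since $b<\pi/4$, the quantity $\theta\omega^2=c\sin\zeta+\frac12c^2\sin2\zeta$ increases on this range. Its final value is $2t/(1+t^2)^2=\frac\beta3L(z_2)$. By (7) and (13), the last term of (14) is therefore positive wherever $\hat k>0$. Integration gives

$$\int_0^{z_2}v\ge c\sin b+c^2b+\beta\Big(\hat s-\frac2{3t}\Big).$$

Adding (10) and using (5), we arrive at

$$X\ge T(t)+\beta\big(\hat s-S(t)\big)\ge\mu(\hat s)\ge\mu(s).$$

All these inequalities must be equalities. Hence $\hat\rho=\rho$, $s=S(t)$ and $t\le t_1$. The profile equals $1$ on $(0,z_2)$ and is conical on $(z_2,l)$, so $z_2=b$ and $\rho=\rho_t$. Finally, the values $\theta(b)=t/2$ and $v(b)=\omega(t/2)$ determine $u=u_t$. ∎

**Remark 1.** For $t\le t_1$ the proof applies to the pencil itself, with $z_2=b$ and $L=l-z$ on $(b,l)$. By (9), the function $u_t(z)/(l-z)$ is strictly decreasing on $(b,z_e)$.

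### 3.3 The Sharp Lower Bound

**Theorem 1.** *For every profile $\rho$ of volume $s$ and every $u\in H_\rho$,*

$$\Big(\int\rho|u|\Big)^2\ge\mu(s)\int\rho^2(u^2-u'^2).\tag{15}$$

*For $u\ne0$, equality holds exactly in the following cases, up to reflection of the interval and multiplication of $u$ by a constant:*

1. *$s\le s_1$, $\rho\equiv1$ and $u\equiv1$;*
2. *$s=S(t)\ge s_1$ and $(\rho,u)=(\rho_t,u_t)$.*

**Proof.** Equality holds in the two cases, by (4) in the second.

Fix $\rho$ and let $X$ be the infimum of $(\int\rho|u|)^2/D_\rho(u)$ over all $u$ with $D_\rho(u)>0$. The space $H_\rho$ is a subspace of $H^1$ of a convex body of revolution, so it embeds compactly into the weighted $L^2$ space. A minimizing sequence with $\int\rho^2u^2=1$ is bounded in $H_\rho$. Hence a minimizer $u\ge0$ exists, and we normalize it by $\int v=D_\rho(u)=X$.

The set $\{u>0\}$ is an interval. Otherwise we could split $u$ at a zero into two non-trivial parts with $\int v=x_1+x_2$. This would give $XD_\rho(u)\le x_1^2+x_2^2<(\int v)^2$, a contradiction.

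Minimality gives

$$\int\big(-\Psi\varphi'-\rho(v-1)\varphi\big)\ge0\qquad\text{whenever }u+\varphi\ge0.$$

This yields the differential equation in (3). It allows only downward jumps of $u'$, and these cannot occur at a zero of $u$, so $\Psi$ is continuous. Non-negative test functions concentrated at $l$ give $\Psi(l)\le0$. If $\Psi(l)<0$, then $u$ increases near $l$, test functions of both signs are allowed, and we get a contradiction. The end point $0$ is treated in the same way. So (3) holds.

Suppose that $\{u>0\}$ ends at $z_e<l$. Then $\Psi>0$ just before $z_e$. We cut the interval at the last zero of $\Psi$ before $z_e$, and Proposition 1 applies to the right-hand piece. If $u$ vanishes near $0$, we cut off a left-hand piece in the same way. On the remaining interval, which may be empty, $u$ is positive and $\Psi$ vanishes at both ends. There

$$\int v\ge\int\rho v=\int\rho\ge\int\rho^2.\tag{16}$$

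Thus a piece of volume $s_j'$ contributes at least $\mu(s_j')\ge s_j'\mu(s)/s$ to $X$. Summation gives $X\ge\mu(s)$.

Now let $X=\mu(s)$. If a piece was cut off, it is a pencil of volume at least $s_1$. The strict decrease of $\mu(s)/s$ then shows that it is the whole profile. If no piece was cut off, (16) gives $\rho\equiv1$ and $s\le s_1<\pi$, and (3) gives $u\equiv1$. For a function of arbitrary sign that gives equality in (15), we apply this to its modulus. ∎

**Remark 2.** For $\rho\equiv1$ and $s\to\infty$, inequality (15) becomes an equivalent form of the sharp Nash inequality on the half-line, with extremal $1+\cos z$ on $(0,\pi)$, see [6]. The new point in Theorem 1 is the optimization over concave weights of bounded height and given volume.

## 4. Convergence of Optimal Domains

For $m>0$ let $s=s(m)$ be the unique solution of

$$ms^3=4\pi\mu(s),\qquad\text{and put}\qquad m_1=\frac{4\pi}{s_1^2}\approx1.832.$$

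By Theorem 1, the optimal value of $(\mathbf P_{m,0})$ is $s^2$. For $m\ge m_1$ it equals $4\pi/m$. For $m<m_1$ it is given parametrically by

$$s^2=S(t)^2,\qquad m=\frac{4\pi T(t)}{S(t)^3},\qquad0<t<t_1.$$

We put a domain in *normal position* by an axial translation and, if necessary, a reflection. This means that its axial range is an interval $(0,l_\varepsilon)$ and that its barycenter satisfies $z\le l_\varepsilon/2$. We write $\pi\varepsilon^2\rho_\varepsilon(z)^2$ for the area of its cross section at height $z$.

**Theorem 2.** *Fix $m>0$. As $\varepsilon\to0$, the optimal values of $(\mathbf P_{m,\varepsilon})$ and $(\mathbf P^{\rm sym}_{m,\varepsilon})$ both converge to $s^2$. For optimal domains of either problem in normal position, $\rho_\varepsilon$ converges locally uniformly, with convergence of the lengths, to*

- *the constant $1$ on $(0,1)$ if $m>m_1$;*
- *the pencil $z\mapsto\rho_t(sz)$, where $S(t)=s$, if $m<m_1$.*

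**Proof.** We dilate the problem by $s$ and rename $s\varepsilon$ as $\varepsilon$. By (1) we may then work in the following *scaled units*. The mass is $\bar m=4\pi\mu(s)$, the bodies $K$ lie in $\{|y|<1,\ -s<z<4s\}$ and have volume $\pi s$, and we must show that the optimal values $\lambda_\varepsilon$ tend to $1$.

Inserting an extremal pair of Theorem 1 into (2) gives $\lambda_\varepsilon\le1+O(\varepsilon)$ for both problems.

Let $(K_\varepsilon,U_\varepsilon)$ be optimal pairs in normal position with $\|U_\varepsilon\|_{L^2}=1$. Along a subsequence, $K_\varepsilon$ converges in the Hausdorff distance to a convex body $K$ of volume $\pi s$. The bodies are bounded and eventually contain a common ball, so they have uniformly bounded $H^1$ extension operators. After passing to a further subsequence, the extended functions converge weakly in $H^1$ and strongly in $L^2_{\rm loc}$ to some $U$ with $\int_KU^2=1$.

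By (2), $\nabla_yU=0$ in $K$, so $U=u(z)$ there. Let $K_z$ be the cross sections of $K$. By the Brunn–Minkowski inequality, $\rho(z)=(|K_z|/\pi)^{1/2}$ is a profile of volume $s$.

For $\varphi\in C^1_c(\mathbb R^3;\mathbb R^2)$ with $|\varphi|\le1$ we have

$$\int_{\partial K_\varepsilon}U_\varepsilon|\nu_y|\ge\int_{K_\varepsilon}\operatorname{div}_y(U_\varepsilon\varphi)\longrightarrow\int_{\partial K}U\varphi\cdot\nu_y.$$

Taking the supremum over $\varphi$ and using the planar isoperimetric inequality,

$$\liminf B_\varepsilon\ge\liminf\int_{\partial K_\varepsilon}U_\varepsilon|\nu_y|\ge\int u(z)\,\mathcal H^1(\partial K_z)\,dz\ge2\pi\int\rho u.$$

Weak lower semicontinuity and Theorem 1 now give

$$\liminf\lambda_\varepsilon\ge\pi\int\rho^2u'^2+\frac\pi{\mu(s)}\Big(\int\rho u\Big)^2\ge\pi\int\rho^2u^2=1.$$

So $\lambda_\varepsilon\to1$, and $(\rho,u)$ is one of the extremal pairs. The normal position excludes the reflected pencil. For $m\ne m_1$ the limit profile is therefore unique, and the whole family converges. ∎

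The limit shapes have length less than $3s$. Hence, for small $\varepsilon$, an optimal domain in normal position is still admissible and stays away from both lids of the hold-all domain.

The proof also shows that each term of (2) converges separately. Let $m<m_1$, and normalize the eigenfunctions so that their limit is $u=u_t$. Along every sequence with $K_\varepsilon\to K$ we then have

$$\begin{gathered}\chi_{K_\varepsilon}\big(U_\varepsilon,\ \partial_zU_\varepsilon,\ \varepsilon^{-1}\nabla_yU_\varepsilon\big)\to\chi_K\,(u,\ u',\ 0)\quad\text{in }L^2,\\ B_\varepsilon\to\bar m/2,\qquad\int_{\partial K_\varepsilon}U_\varepsilon|\nu_y|\to\bar m/2.\end{gathered}\tag{17}$$

## 5. Non-Smoothness of Optimal Domains

Smooth bodies can converge to a pencil, so Theorem 2 does not yet give a singularity for $\varepsilon>0$. Two further facts are needed. The film vanishes exactly near the tip, so volume can be added there at no cost. Compressing the body along its axis lowers the eigenvalue.

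In the proofs of this section we fix $m<m_1$ and use scaled units. We consider an arbitrary family of optimal pairs $(\Omega_\varepsilon,u_\varepsilon)$ of either problem, normalized as in (17), and write $(\rho,u)=(\rho_t,u_t)$ and $l=b+2/t$. Since the family is arbitrary, the smallness conditions on $\varepsilon$ do not depend on the choice of optimal pairs.

### 5.1 The Uninsulated Part

**Proposition 2.** *Let $m<m_1$ and, in scaled units, $z_e<z_3<l$. For small $\varepsilon$, the trace of $u_\varepsilon$ vanishes on $\partial\Omega_\varepsilon\cap\{z>z_3\}$.*

**Proof.** Put $\delta=(z_3-z_e)/2$ and $j=\bar m^{-1}\int_{\partial\Omega_\varepsilon}u_\varepsilon$. By (17), $j/\varepsilon\to\frac12$. For $\varphi\in H^1(\Omega_\varepsilon)$ with $0\le\varphi\le Cu_\varepsilon$, minimality gives

$$\int_{\Omega_\varepsilon}\big(\nabla u_\varepsilon\cdot\nabla\varphi-\lambda_\varepsilon u_\varepsilon\varphi\big)=-j\int_{\partial\Omega_\varepsilon}\varphi\le0.\tag{18}$$

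In the symmetric problem $\varphi$ must be symmetric, and all test functions below then are.

We apply Moser's iteration, cf. [8, Section 8.6], with the test functions $\chi(z)^2u_\varepsilon\min\{u_\varepsilon,n\}^{2p-2}$ and cut-off functions $\chi$. It needs only (18) and the Sobolev inequality in $H^1(K_\varepsilon)$. The Sobolev constant is uniform, and for $\varepsilon\le1$ the gradient in $x$ dominates the gradient in $(y,z)$. Therefore

$$\eta:=\sup_{z>z_e+\delta/2}u_\varepsilon\le C_\delta\|U_\varepsilon\|_{L^2(K_\varepsilon\cap\{z>z_e\})}\to0.$$

Next we construct a barrier. The distance $d$ to $\partial\Omega_\varepsilon$ is concave and at most $\varepsilon$. So $w=\varepsilon d-d^2/2$ satisfies $0\le w\le\varepsilon^2/2$, $|\nabla w|\le\varepsilon$ and $-\Delta w\ge1$ in distributions. Testing with $\varphi\min\{1,nd\}$ and letting $n\to\infty$ gives

$$\int_{\Omega_\varepsilon}\nabla w\cdot\nabla\varphi\ge\int_{\Omega_\varepsilon}\varphi-\varepsilon\int_{\partial\Omega_\varepsilon}\varphi\qquad\text{for }0\le\varphi\in H^1(\Omega_\varepsilon).$$

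Set

$$\bar u=\eta\big(\delta^{-2}(z_3-z)_+^2+(2\delta^{-2}+3)w\big).$$

Let $\varphi=(u_\varepsilon-\bar u)_+$ for $z>z_e+\delta/2$ and $\varphi=0$ elsewhere. This function vanishes for $z\le z_e+\delta$ and is admissible in (18).

For $z_e\le z\le z_3$, the axial component of the unit normal of $\Omega_\varepsilon$ is $O(\varepsilon)$. This follows by applying the supporting plane inequality to a highest and a lowest point of the body. Integrating the quadratic part of $\bar u$ by parts and using $\lambda_\varepsilon\le2$, we obtain for small $\varepsilon$

$$\int_{\Omega_\varepsilon}\big(\nabla\bar u\cdot\nabla\varphi-\lambda_\varepsilon\bar u\varphi\big)\ge-C\eta\varepsilon\int_{\partial\Omega_\varepsilon}\varphi\ge-\frac j2\int_{\partial\Omega_\varepsilon}\varphi.$$

We subtract this from (18) and use the definition of $\lambda_\varepsilon$:

$$\frac j2\int_{\partial\Omega_\varepsilon}\varphi\le\int_{\Omega_\varepsilon}\big(\lambda_\varepsilon\varphi^2-|\nabla\varphi|^2\big)\le\frac1{\bar m}\Big(\int_{\partial\Omega_\varepsilon}\varphi\Big)^2.$$

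But $\int_{\partial\Omega_\varepsilon}\varphi\le\eta\,\mathcal H^2(\partial\Omega_\varepsilon)=o(j)$. Hence this integral is zero, and $u_\varepsilon\le\bar u$ on the boundary. There $\bar u$ vanishes for $z>z_3$. ∎

### 5.2 The Conical Vertex

We state the result in the original units.

**Theorem 3.** *Let $0<m<m_1$, let $s=s(m)=S(t)$, and let $0<\delta<2/t$. There is $\varepsilon_0(m,\delta)>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

1. *Every optimal domain of $(\mathbf P_{m,\varepsilon})$ or $(\mathbf P^{\rm sym}_{m,\varepsilon})$ has a boundary point with more than one supporting plane. In particular it is not of class $C^1$.*
2. *For every optimal domain $\Omega_\varepsilon$ of $(\mathbf P^{\rm sym}_{m,\varepsilon})$ in normal position, the set $\Omega_\varepsilon\cap\{z>(b+\delta)/s\}$ is a right circular cone whose vertex lies in the open set $\widehat Q_\varepsilon$.*

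Since $b/(b+2/t)<0.043$ for $t\le t_1$, the cone covers more than 95% of the length if $\delta$ and $\varepsilon$ are small.

**Proof.** For a body $K$ and a function $U$ put

$$F(K,U)=\int_K\big(U_z^2+\varepsilon^{-2}|\nabla_yU|^2-\lambda_\varepsilon U^2\big)+\frac{B^2}{\bar m}.$$

This is non-negative for admissible pairs and zero for $(K_\varepsilon,U_\varepsilon)$.

*Step 1: axial compression.* The map $(y,z)\mapsto(y,\kappa z)$ changes $F(K_\varepsilon,U_\varepsilon)$ into

$$f_\varepsilon(\kappa)=\frac1\kappa\int(\partial_zU_\varepsilon)^2+\kappa\int\big(\varepsilon^{-2}|\nabla_yU_\varepsilon|^2-\lambda_\varepsilon U_\varepsilon^2\big)+\frac1{\bar m}\Big(\int_{\partial K_\varepsilon}U_\varepsilon\sqrt{\kappa^2|\nu_y|^2+\varepsilon^2\nu_z^2}\Big)^2.$$

At $\kappa=1$, the derivative of the boundary integral lies between $2\int U_\varepsilon|\nu_y|-B_\varepsilon$ and $B_\varepsilon$. Put $N=\int\rho^2u^2$ and $A=\int\rho^2u'^2$. Then (17) gives $f_\varepsilon'(1)\to\pi(2\mu(s)-N-A)$.

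Theorem 1, applied to the stretched pencil, gives $\kappa^2\mu(s)^2\ge\mu(\kappa s)(\kappa N-A/\kappa)$, with equality at $\kappa=1$. We differentiate there and use $\mu'(s)=\beta$ and $N-A=\mu(s)$. This yields $2\mu(s)-N-A=s\beta$, so

$$f_\varepsilon'(1)\to\pi s\beta>0.\tag{19}$$

*Step 2: the tip cannot be enlarged.* Fix $z_3$ with $\max\{z_e,b+\delta\}<z_3<l$. Let $K'$ be the interior of the intersection of the hold-all domain with all half-spaces that support $K_\varepsilon$ at boundary points with $z\le z_3$. Then $K'\supset K_\varepsilon$, and the two sets coincide for $z<z_3$. If $K_\varepsilon$ is rotationally symmetric, so is $K'$.

Suppose that $K'\ne K_\varepsilon$. The Minkowski combinations $K''=(1-\alpha)K_\varepsilon+\alpha K'$ lie between the two sets. Their volume exceeds $\pi s$ and tends to $\pi s$ as $\alpha\downarrow0$. By Proposition 2, the extension of $U_\varepsilon$ by zero belongs to $H^1(K'')$, and none of the integrals in $f_\varepsilon$ changes.

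Compression by $\kappa=\pi s/|K''|<1$ gives an admissible pair with $F=f_\varepsilon(\kappa)$. By (19) this is negative for small $\alpha$, a contradiction. Hence $K'=K_\varepsilon$ for small $\varepsilon$.

Let $p$ be a highest point of $\overline{K_\varepsilon}$. It belongs to $\partial K'$ and not to a lid. By compactness, it lies on the lateral wall or on a plane that supports $K_\varepsilon$ at a point with $z\le z_3$. Either way there is a supporting plane at $p$ besides the horizontal one. This proves part 1.

In the symmetric case, the slope of $\rho_\varepsilon$ at $z_3$ tends to $-t/2$. The identity $K'=K_\varepsilon$ then says that $\rho_\varepsilon$ is affine on $(z_3,l_\varepsilon)$ and vanishes at $l_\varepsilon$.

*Step 3: the cone extends under the film.* We consider the symmetric problem. Suppose that, along a sequence $\varepsilon\to0$, the measure $-\rho_\varepsilon''$ does not vanish on $(b+\delta,z_3]$. Let $\tau_\varepsilon$ be its restriction to this interval, normalized to mass one, and put

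$$h_\varepsilon(z)=\int(z-\xi)_+\,d\tau_\varepsilon(\xi).$$

Along a subsequence, $\tau_\varepsilon$ converges to a probability measure $\tau$ on $[b+\delta,z_3]$. Then $h_\varepsilon$ converges uniformly to the corresponding function $h$, and $0\le h_\varepsilon'\le1$.

For fixed $\varepsilon$ and small $\alpha>0$, continue $\rho_\varepsilon+\alpha h_\varepsilon$ affinely up to its zero. This function is concave. It is bounded by $1$, because beyond $b+\delta$ it lies below a decreasing tangent of $\rho_\varepsilon$. So it is a profile, of volume $s+2\alpha\int\rho_\varepsilon h_\varepsilon+O(\alpha^2)$.

Choose a fixed cut-off function $\chi(z)$ that equals $1$ on a neighborhood of $[0,z_3]$ and vanishes near $l$ and beyond. The functions $g=\chi h_\varepsilon/\rho_\varepsilon$ are uniformly Lipschitz. We transport $U_\varepsilon$ by $(y,z)\mapsto((1+\alpha g(z))y,z)$ and extend it by zero to the new body, which Proposition 2 allows. The integral of $|\nabla_yU_\varepsilon|^2$ does not change. The derivative of $F$ at $\alpha=0$ is therefore

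$$2\int_{K_\varepsilon}\Big(g\big((\partial_zU_\varepsilon)^2-\lambda_\varepsilon U_\varepsilon^2\big)-g'\,\partial_zU_\varepsilon\;y\cdot\nabla_yU_\varepsilon\Big)+\frac{4\pi B_\varepsilon}{\bar m}\int_{b+\delta}^{z_3}U_\varepsilon^\partial\big(h_\varepsilon+O(\varepsilon^2)\big)\,dz,$$

where $U_\varepsilon^\partial(z)$ is the lateral trace. By (17) and the trace inequality on the cross sections, $U^\partial_\varepsilon\to u$ in $L^1(b+\delta,z_3)$.

We restore the volume by an axial compression. The resulting pairs are admissible, so the total derivative in $\alpha$ is non-negative. Letting $\varepsilon\to0$ and using (17) and (19), we get

$$0\le\int_b^lh\,\big(\rho u'^2-\rho u^2+u-\beta\rho\big)\,dz.$$

On $(b,l)$ the profile is affine, and (3) gives $\rho u'^2-\rho u^2+u=\frac12(\rho u^2)''$. Two integrations by parts turn the inequality into

$$0\le\int\frac{\rho(\xi)}2\Big(u(\xi)^2-\frac\beta3(l-\xi)^2\Big)\,d\tau(\xi).$$

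The bracket vanishes at $\xi=b$, where both terms equal $4/(1+t^2)^2$. By Remark 1, and because $u=0$ beyond $z_e$, it is negative on $(b,l)$. This contradiction proves part 2. ∎

## 6. Comparison with the Numerical Experiments

In the reduced problem the cylinder takes the role that the ball has in [11]. For the fixed profile $\rho\equiv1$ of length $s$, the best constant in (15) is $\min\{s,\pi\}$. Indeed, a minimizer is either positive, with $\int v=s$, or it contains an arc $1+\cos z$ of length $\pi$. The constant function and, for $s\ge\pi$, a single arc attain these values.

The uniform film on the cylinder is therefore optimal in the limit exactly for $m\ge m_0=4/\pi$. Theorem 2 gives a single second critical mass, with

$$m_1/m_0=(\pi/s_1)^2\approx1.44.$$

The ratio of the optimal limit eigenvalue to that of the cylinder is $\mu(s)/s$ for $m\ge m_0$, and $(\mu(s)/\pi)^{2/3}$ for $m\le m_0$, where $s=s(m)$. The first expression is non-increasing in $s$, and strictly decreasing beyond $s_1$. The second is strictly increasing. So the relative gain from shape optimization is largest exactly at $m=m_0$, where it is about 10%. Together with Theorem 3, each of the three observations recalled in the introduction has a rigorous counterpart in a thin cylinder.

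**Remark 3.** The singularity in Theorem 3 is a vertex in the uninsulated part, whereas the experiments in [11] suggest a kink near the rim of the film. We do not claim that the corner of the limit profile at $z=b$ persists for $\varepsilon>0$.

**Remark 4.** Step 2 of the last proof also gives a criterion that needs no thinness. Let $(\Omega,u)$ be optimal for the symmetric problem in any hold-all domain that contains $\overline\Omega$, with $\|u\|_{L^2}=1$ and eigenvalue $\lambda$. Assume that the plane $z=z_3$ meets $\Omega$, that $u$ vanishes on $\partial\Omega\cap\{z>z_3\}$, and that $\|\nabla u\|_{L^2}^2<\lambda/3$. A dilation by $\kappa$ changes the Rayleigh quotient to

$$\kappa^{-2}\|\nabla u\|_{L^2}^2+\kappa\big(\lambda-\|\nabla u\|_{L^2}^2\big),$$

which has a positive derivative at $\kappa=1$. Using this in place of (19), we see that $\Omega\cap\{z>z_3\}$ is a cone. We do not know whether these hypotheses hold for an optimal domain in a wide hold-all domain.
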